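\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\opt}{\mathrm{OPT}}

\title{A Short Proof that Loss Minimization Yields Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is multicalibrated if no test from a given family correlates noticeably with its errors. B\l asiok, Gopalan, Hu, Kalai and Nakkiran proved that neural networks of size $n$ with nearly optimal squared loss are multicalibrated against networks of size $k$, unless $n$ is one of boundedly many \emph{unlucky} sizes.

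We give a one-paragraph proof of their theorem with the same constants. We keep the standard descent step, but replace their counting argument by an explicit list: every unlucky size lies just below the size of a smallest network that beats one of a few fixed loss levels. In a separate argument, we show that the bound on the number of unlucky sizes is tight up to a constant factor for neural networks. They had shown this for juntas.
\end{abstract}

\section{Introduction}

Let $\mD$ be a distribution on pairs $(x,y)$, where $x\in\X\subseteq\R^d$ is a feature vector and $y\in\{0,1\}$ is a label. A predictor $f:\X\to[0,1]$ estimates the chance that $y=1$, and is often trained to have small squared loss
\[
L(f):=\E_{(x,y)\sim\mD}\bigl[(y-f(x))^2\bigr].
\]
The loss is an average over the whole population, so a predictor with the best loss in its class can still be biased on a subgroup. Multicalibration asks that a family of auditors be unable to detect such a bias.

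\begin{definition}[Multicalibration \citep{hkrr,kim}]
An \emph{auditor} is a function $c:\X\times[0,1]\to[-1,1]$. Given a family $\mC$ of auditors, a predictor $f$ is \emph{$(\mC,\gamma)$-MC} when
\[
\bigl|\E\bigl[c(x,f(x))\,(y-f(x))\bigr]\bigr|\le\gamma\qquad\text{for each }c\in\mC.
\]
\end{definition}

\subsection{Loss Minimization and Unlucky Sizes}

\citet{hkrr} obtain multicalibration by correcting a predictor until no auditor objects. \citet{bghkn} showed that at most sizes, a neural network of nearly optimal loss needs no correction.

To state their result, write $\NN_n$ for the predictors computed by ReLU networks with $n$ nodes, and $\NN_k^*$ for the auditors computed with $k$ nodes (see Section~\ref{sec:prelims}). Put $\opt_n:=\inf_{f\in\NN_n}L(f)$, and call $f\in\NN_n$ \emph{$\varepsilon$-loss-optimal} if $L(f)\le\opt_n+\varepsilon$.

\begin{theorem}[{\citealp[Theorem 1.2]{bghkn}}]\label{thm:main}
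Fix a distribution $\mD$, an integer $k\ge1$ and a real $\alpha>0$. Call a size $n\ge0$ \emph{unlucky} if, for some $\varepsilon>0$, some $\varepsilon$-loss-optimal $f\in\NN_n$ fails to be $(\NN_k^*,\sqrt{\alpha+\varepsilon})$-MC. Then at most $(k+2)/\alpha$ sizes are unlucky.
\end{theorem}

The original proof, which is the simplest earlier one we know, has two parts.
\begin{itemize}
\item \emph{Descent.} An auditor that detects a bias can be used to lower the loss, at a cost of $k+2$ extra nodes. So an unlucky $n$ has a large drop $\opt_n-\opt_{n+k+2}>\alpha$.
\item \emph{Counting.} These drops overlap, so the sizes are split into residue classes modulo $k+2$. Within a class, the large drops are put in order, shown to be disjoint, and summed. The resulting bounds are then added over the classes.
\end{itemize}
The descent step is common to boosting algorithms for multicalibration. The counting is the part specific to Theorem~\ref{thm:main}, which leads us to ask:

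\medskip
\noindent{\bf Question 1: Can we say where the unlucky sizes are, so that their number is evident?}

\subsection{Our Contribution: Unlucky Sizes from Smallest Networks}

We can, by minimizing size for a given loss. For each integer $j$ with $1\le j\le1/\alpha$, define the \emph{milestone}
\begin{equation}\label{eq:milestone}
s_j:=\min\{n:\ \text{some }f\in\NN_n\text{ has }L(f)<j\alpha\},
\end{equation}
with $s_j=\infty$ if no network has such a loss.

\begin{theorem}\label{thm:milestone}
In the setting of Theorem~\ref{thm:main}, every unlucky size is one of the $k+2$ integers immediately below a finite milestone.
\end{theorem}

There are at most $1/\alpha$ milestones, so this contains Theorem~\ref{thm:main}. Moreover, the milestones do not depend on $k$, so one list of them serves for auditors of every size.

\paragraph{A Generalization.} \citet{bghkn} also give an abstract form of their theorem, and the same proof covers it. Let $\clip(z)$ be the point of $[0,1]$ nearest to $z$.

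\begin{theorem}[{\citealp[Theorem 1.3]{bghkn}}]\label{thm:general}
Fix $\mD$, a family $\mC$ of auditors, an integer $k\ge1$ and a real $\alpha>0$. Let $\mF_0\subseteq\mF_1\subseteq\cdots$ be nonempty families of predictors such that the function $x\mapsto\clip\bigl(f(x)+\beta c(x,f(x))\bigr)$ lies in $\mF_{n+k}$ whenever $f\in\mF_n$, $c\in\mC$ and $|\beta|\le1$. Then, outside a set of at most $k/\alpha$ indices $n$, every $\varepsilon$-loss-optimal member of $\mF_n$ is $(\mC,\sqrt{\alpha+\varepsilon})$-MC, for all $\varepsilon>0$.
\end{theorem}

\paragraph{Proof Sketch.} At an unlucky size $n$, one descent step produces a network with $n+k+2$ nodes whose loss is more than $\alpha$ below $\opt_n$. A gap longer than $\alpha$ contains a multiple $j\alpha$. This level can be beaten with $n+k+2$ nodes but not with $n$, which says that $n<s_j\le n+k+2$.

\paragraph{What Is Simpler.} The descent step is not ours, and we prove it in full only to keep the argument self-contained. Our contribution is to remove the counting part. Its residue classes, disjointness argument and two summations are replaced by rounding $\opt_n$ down to a multiple of $\alpha$.

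One could also shorten the original count by telescoping $\sum_n(\opt_n-\opt_{n+k+2})$ and applying Markov's inequality. That still requires an estimate on the whole sequence of optimal losses, and it does not locate the exceptions. Our proof examines a single unlucky size and contains no sum or induction.

\subsection{Lower Bound}

\citet{bghkn} proved that the order $k/\alpha$ is correct when predictors and auditors are juntas, and left open whether it is correct for neural networks. We show that it is. The proof of Theorem~\ref{thm:main} does not use this result.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
For every $k\ge4$ and all small $\alpha$, some distribution has $\Omega(k/\alpha)$ unlucky network sizes.
\end{theorem}

\subsection{Related Work}

The closest work is that of \citet{bghkn}. We take from it the setting, the update $\clip(f+\beta c)$, and the observation that this update costs $k+2$ nodes. Such updates go back to \citet{hkrr} and, for auditors that ignore the prediction, to the regularity lemma of \citet{ttv}.

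The principle that a bounded monotone sequence makes few large moves is classical; see the finite convergence principle of \citet{tao}. \citet{ls} apply it to best approximation errors to prove a regularity lemma in Hilbert space. Recording when a sequence first crosses each level of a grid is also a familiar device, and we claim only its use in this proof.

Among later works, \citet{dt} use iterative constructions to obtain simulators that fool distinguishers larger than themselves. \citet{jin} derive multicalibration for tree ensembles from the assumption that their loss has saturated. \citet{gl} analyze boosting in which the current prediction is a feature. These results concern predictors built by particular procedures, whereas Theorem~\ref{thm:main} concerns all near-minimizers of a given size. For lower bounds, \citet{ccl} show that a black-box simulator with error $\gamma$ needs $\Omega(1/\gamma^2)$ calls to its distinguishers. Our lower bound counts the nodes of an arbitrary network.

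\subsection{Paper Organization}

Section~\ref{sec:prelims} fixes the network model, and Section~\ref{sec:proof} contains the entire proof of the main theorem. The lower bound is in Section~\ref{sec:lower}, followed by a discussion in Section~\ref{sec:discussion}. Appendix~\ref{sec:proper} treats other proper losses.

\section{Preliminaries}\label{sec:prelims}

We use the feed-forward model of \citet{bghkn}. A network is a list of nodes, the last of which gives the output. Each node applies $\relu(z):=\max(0,z)$ to an affine function of the inputs and the earlier nodes.

The class $\NN_n$ consists of the functions $\X\to[0,1]$ computed with $n$ nodes, and $\NN_0:=\{0\}$. A ReLU node can copy a nonnegative value, so $\NN_n\subseteq\NN_{n+1}$. The class $\NN_k^*$ consists of the functions $\X\times[0,1]\to[-1,1]$ computed with $k$ nodes, where the last node may omit its ReLU. When such an auditor is used inside a larger network, this affine node is substituted into the nodes that read it. Clipping takes two nodes:
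\begin{equation}\label{eq:clip}
\clip(z)=\relu\bigl(1-\relu(1-z)\bigr).
\end{equation}
In formulas we abbreviate $f(x)$ to $f$ and $c(x,f(x))$ to $c$.

\section{Multicalibration Away from Milestones}\label{sec:proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:milestone}]
Let $n$ be unlucky. Then there are $\varepsilon>0$, $f\in\NN_n$ and $c\in\NN_k^*$ such that $L(f)\le\opt_n+\varepsilon$ and $\beta:=\E[c\,(y-f)]$ satisfies $\beta^2>\alpha+\varepsilon$. Feeding the output of $f$ into $c$ and adding the two nodes of \eqref{eq:clip} gives $h:=\clip(f+\beta c)\in\NN_{n+k+2}$. Clipping does not increase the distance to $y$, and $c^2\le1$, so
\[
L(h)\le\E\bigl[(y-f-\beta c)^2\bigr]=L(f)-2\beta^2+\beta^2\,\E[c^2]\le L(f)-\beta^2<\opt_n-\alpha .
\]
Hence $j:=\lfloor\opt_n/\alpha\rfloor$ satisfies
\[
0\le L(h)<j\alpha\le\opt_n\le1 .
\]
Thus $1\le j\le1/\alpha$, and a loss below $j\alpha$ is attained with $n+k+2$ nodes but not with $n$ or fewer. That is, $n<s_j\le n+k+2$. Each $j$ allows at most $k+2$ such $n$, so at most $(k+2)/\alpha$ sizes are unlucky.
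\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Replace $\NN_n$, $\NN_k^*$ and $k+2$ by $\mF_n$, $\mC$ and $k$, both in the definitions and in the proof above. Since $|\beta|\le\E|c\,(y-f)|\le1$, the membership $h\in\mF_{n+k}$ now holds by hypothesis.
\end{proof}

\section{A Lower Bound for Neural Networks}\label{sec:lower}

The junta lower bound of \citet{bghkn} places the auditor on coordinates that the predictor does not read. We follow that plan with directions in place of coordinates. It is well known that an $n$-node network depends on its input only through $n$ linear forms, one per node; such functions are called \emph{linear juntas} \citep{dmn}. We therefore spread the information about the label evenly over all directions. Rotation invariance is also used in the depth lower bound of \citet{es}.

\begin{theorem}\label{thm:lower}
Let $k\ge4$ and $0<\alpha\le10^{-5}$. There are a dimension $d$ and a distribution on $\R^d\times\{0,1\}$ such that, for every $n\le k/(10^6\alpha)$, no $f\in\NN_n$ is $(\NN_k^*,\sqrt{2\alpha})$-MC. In particular, taking $\varepsilon=\alpha$ shows that all these sizes are unlucky.
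\end{theorem}

\begin{proof}
Set
\[
r:=k-3,\qquad d:=\Bigl\lfloor\frac{r}{60000\,\alpha}\Bigr\rfloor,\qquad \delta:=\frac1{3\sqrt d}.
\]
Draw a fair bit $y$ and an independent $z\sim N(0,I_d)$, and let $x:=(1+\delta y)z$. Write $P_b$ for the law of $x$ given $y=b$, and $\E_b$ for expectation under $P_b$. Fix $n\le k/(10^6\alpha)$ and $f\in\NN_n$. Since $k\le4r$, the integer $n+r$ is at most $1.4\cdot10^{-5}\,r/\alpha$, and so $n+r\le d$.

\emph{The predictor has constant error.} Using $\ln(1+\delta)\ge\delta-\delta^2/2$, we get
\[
\mathrm{KL}(P_1\|P_0)=\frac d2\bigl((1+\delta)^2-1-2\ln(1+\delta)\bigr)\le d\delta^2=\frac19 .
\]
Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}<1/4$. Therefore
\begin{equation}\label{eq:error}
\E|y-f|=\tfrac12\bigl(1-\E_1f+\E_0f\bigr)\ge\tfrac38 .
\end{equation}

\emph{The auditor.} As $n+r\le d$, we can choose orthonormal vectors $u_1,\dots,u_r$ orthogonal to the input weight vectors of all $n$ nodes of $f$. With $\mu:=r\sqrt{2/\pi}$, define
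\[
S(x):=\sum_{i=1}^r|u_i\cdot x|,\qquad
g(x):=\clip\Bigl(\frac{S(x)-\mu+2\sqrt r}{5\sqrt r}\Bigr),\qquad
c(x,v):=g(x)-\frac{\E_0g+\E_1g}{2}.
\]
The function $c$ takes values in $[-1,1]$. Since $|a|=2\relu(a)-a$, it is computed by the $r$ nodes $\relu(u_i\cdot x)$, two clipping nodes and an affine output node. Thus $c\in\NN_k^*$.

Given $y$, the vector $x$ is a spherical Gaussian, and $c$ and $f$ depend on its projections to orthogonal subspaces. So they are conditionally independent. Put $\Delta:=\E_1g-\E_0g$. Then $\E[c\mid y]=(2y-1)\Delta/2$, while $(2y-1)(y-f)=|y-f|$. It follows that
\begin{equation}\label{eq:product}
\E[c\,(y-f)]=\frac\Delta2\,\E|y-f| .
\end{equation}

\emph{The auditor detects the label.} The variable $T:=S(z)$ is a sum of $r$ independent absolute values of standard Gaussians. It has mean $\mu$, variance $(1-2/\pi)r$, and $\E[T^2]\le r^2$. By Chebyshev's inequality, the event $A:=\{|T-\mu|\le2\sqrt r\}$ fails with probability less than $0.1$. By Cauchy--Schwarz,
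\[
\E[T\,\mathbf 1_A]\ge\mu-r\sqrt{0.1}\ge0.48\,r .
\]
On $A$ we have $0\le\delta T\le3r\delta\le\sqrt r$. Hence both $T$ and $(1+\delta)T$ lie in $[\mu-2\sqrt r,\mu+3\sqrt r]$, where the clipping in $g$ has no effect. So $g((1+\delta)z)-g(z)$ equals $\delta T/(5\sqrt r)$ on $A$, and it is nonnegative everywhere. Taking expectations,
\[
\Delta\ge\frac{0.48\,r\delta}{5\sqrt r}=0.032\sqrt{r/d}.
\]
Together with \eqref{eq:error} and \eqref{eq:product}, this gives
\[
\E[c\,(y-f)]\ge0.006\sqrt{r/d}\ge\sqrt{2.16\,\alpha}>\sqrt{2\alpha}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:milestone} locates the unlucky sizes only in terms of $\mD$, and we give no efficient way to compute the milestones. Its condition is necessary for a size to be unlucky, but we do not claim that it is sufficient.

\paragraph{Future work.} The lower bound uses an input dimension of order $k/\alpha$, and its constants are not optimized. We do not know whether order $k/\alpha$ unlucky sizes can occur when the dimension is fixed.

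\paragraph{Risks.} The cautions of \citet{bghkn} about interpreting their theorem apply here as well. It assumes nearly optimal population loss, which a training run need not reach, and it protects only groups that the auditors can express. It is therefore no substitute for auditing a trained model.

\appendix
\section{Extension to Proper Losses}\label{sec:proper}

\citet[Appendix B]{bghkn} extend Theorem~\ref{thm:general} to proper losses written in the dual form $\ell(y,t)=\psi(t)-yt$, where a score $t\in\R$ stands for the prediction $\psi'(t)$. Cross-entropy is the case $\psi(t)=\ln(1+e^t)$. Milestones give their bound here too.

\begin{theorem}[\citealp{bghkn}]
Let $\psi:\R\to\R$ have a $\lambda$-Lipschitz derivative with values in $[0,1]$, where $\lambda>0$. Suppose that $t_0$ and $B$ satisfy $\ell(y,t_0)\le\ell(y,t)+B$ for all $y$ and $t$. Let $\mC$ be a family of functions $\X\times\R\to[-1,1]$, and let $\mG_0\subseteq\mG_1\subseteq\cdots$ be families of functions $\X\to\R$ containing the constant $t_0$. Suppose that $g+b\,c(\cdot,g(\cdot))\in\mG_{n+k}$ whenever $g\in\mG_n$, $c\in\mC$ and $|b|\le1/\lambda$.

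Then for each $\alpha>0$ the following holds outside a set of at most $Bk/\alpha$ indices $n$. If $\varepsilon>0$ and $g\in\mG_n$ is $\varepsilon$-loss-optimal for $\ell$, then
\[
\bigl|\E\bigl[c(x,g(x))\,(y-\psi'(g(x)))\bigr]\bigr|\le\sqrt{2\lambda(\alpha+\varepsilon)}\qquad\text{for each }c\in\mC.
\]
\end{theorem}

\begin{proof}
Use the shifted loss $L(g):=\E[\ell(y,g)-\ell(y,t_0)+B]\ge0$, whose infimum $\opt_n$ over $\mG_n$ is at most $B$. For $1\le j\le B/\alpha$, define $s_j$ as in \eqref{eq:milestone} with $\mG_n$ in place of $\NN_n$.

Suppose the conclusion fails at $n$ for some $\varepsilon$, $g$ and $c$, and put $\beta:=\E[c\,(y-\psi'(g))]\in[-1,1]$. Then $h:=g+(\beta/\lambda)c$ lies in $\mG_{n+k}$. The inequality $\psi(t+u)\le\psi(t)+\psi'(t)u+\lambda u^2/2$ gives
\[
0\le L(h)\le L(g)-\frac{\beta^2}{2\lambda}<\opt_n-\alpha .
\]
As in Section~\ref{sec:proof}, $j:=\lfloor\opt_n/\alpha\rfloor$ satisfies $1\le j\le B/\alpha$ and $n<s_j\le n+k$. Each $j$ allows at most $k$ such $n$.
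\end{proof}

\end{document}
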